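# Approximating a Maximum of Pseudoconvex Functions by a Pseudoconvex Polynomial

Claude

*Autonomous unpublished manuscript*

On a $d$-dimensional polytope, $d\geq2$, the maximum of finitely many $C^1$ pseudoconvex functions with gradients of length at most 1 is approximated uniformly by one pseudoconvex polynomial of degree $n$. The worst error has exact order $(\log n)/n$. Thus Jackson's estimate, which survives the constraint of convexity, does not survive that of pseudoconvexity. If the projected subgradient of Sreedharan's algorithm has length at least $\gamma$ at every nonoptimal point, the exact order is $n^{-1}\log\min(n,1/\gamma)$, uniformly for large $n$ and small $\gamma$. An upper bound is also proved for every continuous quasiconvex function on a compact convex set.

## 1. Introduction

Sreedharan [15] minimizes the maximum $f$ of finitely many smooth pseudoconvex functions under linear constraints, and chooses to work with the nondifferentiable $f$ itself. The alternative would be to replace $f$ by a single smooth pseudoconvex function. We ask how accurately this can be done when the replacement is a polynomial of degree $n$. Averaging is of no direct use, since a sum of pseudoconvex functions need not be pseudoconvex.

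In two neighboring problems, keeping the shape costs only a constant factor in Jackson's estimate. Shvedov [14] approximated a continuous convex function on a convex body by convex polynomials with error $O(\omega(f,1/n))$. On the ball, Bondarenko, Prymak and Shevchuk [4] recently obtained the second modulus. In one variable, the comonotone estimates of Iliev [8] and Newman [11] give $O(\omega(f,1/n))$ for quasiconvex approximation. For Lipschitz quasiconvex functions of several variables there are rates for quasiconvex neural networks [12], but we know of no published rate for quasiconvex polynomials.

Our main result, Theorem 7.3, concerns a $d$-dimensional polytope, $d\geq2$, and maximands with gradients of length at most 1. The worst error has exact order
$$\frac{\log\min(n,1/\gamma)}{n}$$
once $\min(n,1/\gamma)$ is large. Here $\gamma\geq0$ bounds from below, at nonoptimal points, the length of the vector used in the stopping test of [15]. So the order is $1/n$ for fixed small $\gamma>0$, and $(\log n)/n$ for $\gamma=0$. The estimate $O(1/n)$ can fail even for one fixed maximum of two $C^\infty$ pseudoconvex functions (Theorem 7.4).

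The polynomials are constructed in Section 4 and analyzed in Sections 5 and 6. The lower bounds in Section 7 can be read independently.

## 2. Problem

As in [15], inner products are written by juxtaposition. A differentiable $u$ is *pseudoconvex* on a convex set $X$ if
$$\nabla u(x)(y-x)\geq0\ \Rightarrow\ u(y)\geq u(x),\qquad x,y\in X.$$
It is *strictly pseudoconvex* if the conclusion is strict for $y\neq x$. A function is *quasiconvex* if its sublevel sets are convex. Pseudoconvex functions are quasiconvex [1], and hence so are their maxima.

For $X\subset\mathbb R^d$ compact and convex and $f$ continuous on $X$, put
$$E_n(f)=\inf_P\max_{x\in X}|f(x)-P(x)|, \tag{2.1}$$
where $P$ runs through the polynomials of total degree at most $n$ that are pseudoconvex on $X$.

The case of chief interest is that of a polytope $X$, defined by finitely many inequalities $a_ix\leq b_i$, and
$$f=\max(f_1,\dots,f_r), \tag{2.2}$$
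with each $f_j$ continuously differentiable and pseudoconvex on $X$. Let
$$K_0(x)=\operatorname{conv}\{\nabla f_j(x)\mid f_j(x)=f(x)\},\qquad C_0(x)=\operatorname{cone}\{a_i\mid a_ix=b_i\},$$
and let $y_0(x)$ be the point of least norm in $K_0(x)+C_0(x)$. By [15, Theorem 5.9], $y_0$ vanishes exactly at the minimizers of $f$ on $X$.

For $\gamma\geq0$, let $\mathscr F_\gamma$ consist of the functions (2.2), with $r$ arbitrary, such that all $|\nabla f_j|\leq1$ on $X$ and
$$|y_0(x)|\geq\gamma\quad\text{whenever }f(x)>\min_Xf. \tag{2.3}$$
For $\gamma=0$ this condition is void, and we read $1/\gamma$ as $\infty$. The problem is to find the order of $\sup\{E_n(f)\mid f\in\mathscr F_\gamma\}$ in $n$ and $\gamma$.

## 3. Notation

We write $\omega(f,\cdot)$ for the modulus of continuity on $X$, $\partial_v$ for differentiation along a real unit vector $v$, and $*$ for convolution. In Sections 4 to 6, $C$ denotes a constant that depends only on $d$ and may change from line to line.

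Let $X$ be a compact convex subset of the ball $|x|\leq R$, where $R\geq1$, and let $\kappa\geq2$. Consider nonempty compact convex sets
$$S_0\subset S_1\subset\dots\subset S_N=X,\qquad S_k\neq X\text{ for }k<N,$$
and put $D_k(x)=\operatorname{dist}(x,S_k)$ for $x\in\mathbb R^d$. We call these sets a *$\kappa$-chain* if, for $x\in X$ and $k<N$,
$$D_k(x)\leq1\ \Rightarrow\ x\in S_{k+1}, \tag{3.1}$$
$$x\in S_{k+1}\ \Rightarrow\ D_k(x)\leq\kappa. \tag{3.2}$$
For $x\in X$, let $k(x)$ be the least $k$ with $D_k(x)\leq1$.

## 4. Construction

Given a $\kappa$-chain, we construct a polynomial close to the step function $k(x)$. The numbers $A$, $B$, $p$, $\tau$ and $\kappa_0\geq10$ below depend only on $d$. They are fixed in Lemmas 5.4 and 6.1.

**4.1 Construction**

*Step 0.* Increase $\kappa$, if necessary, so that $\kappa\geq\kappa_0$. Set
$$\lambda=(1+\kappa)^4,\qquad\theta=\lambda^{-5},\qquad m=\lceil A\log\kappa\rceil.$$
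The choice of $\kappa_0$ will ensure that $m\leq\kappa$.

*Step 1.* Let $\rho$ be the probability density proportional to $(s_0^2+|x|^2)^{-d-1}$, with $s_0=s_0(d)>0$ so small that $\int|x|^2\rho\leq1/10$. For $0\leq k\leq N$ set
$$e_k(x)=\sum_{j=0}^N\frac{D_j(x)^2}{(1+\kappa|j-k|)^4}+\frac{|x|^2}{10R^2},\qquad F_k=\rho*e_k.$$
Put $F_{-1}=F_0$. These functions $F_k$ are everywhere positive.

*Step 2.* Let $\Phi$ be the distribution function of $1/2$ plus the sum of $m+3$ independent random variables, each uniform on $[0,1/(2m+6)]$.

*Step 3.* Set $U_k=\sum_{0\leq i<k}F_i^{-5}$ and
$$T_k=\Phi(F_k)\,\Phi(3-U_k)\,\bigl(1+\theta(F_k-F_{k-1})\bigr),\qquad g=\theta F_0+\sum_{k=0}^NT_k.$$

*Step 4.* With $M=m+p+2$, set
$$\chi(t)=\frac{\sin2Mt}{\pi t}\Bigl(\frac{\sin t}{t}\Bigr)^M,\qquad W(x)=\prod_{i=1}^d\tau\chi(\tau x_i),\qquad G=W*g.$$

*Step 5.* Let $P$ be the Taylor polynomial of $G$ at $0$ of degree $\lceil BmR\rceil$.

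**4.2.** The function $\Phi$ is of class $C^{m+2}$. It equals $0$ on $(-\infty,1/2]$ and $1$ on $[1,\infty)$. Its derivative is a B-spline, symmetric about $3/4$ and nonincreasing to the right of that point. Differentiating $i$ of the uniform densities once each gives
$$|\Phi^{(i)}|\leq(4m+12)^i,\qquad0\leq i\leq m+2. \tag{4.2.1}$$
Such cutoffs go back to Ehrenpreis; see [7, Chapter 1].

**4.3.** On $X$ the function $g$ is a staircase, whose flat parts are made slightly convex by the terms containing $\theta$. The weights in Step 1 make the Hessians of $F_{k-1}$ and $F_k$ comparable in each direction, up to a power of $\kappa$. We measure all errors against these Hessians. This is why the degree involves $\log\kappa$ rather than $\log R$.

**4.4.** The factors $\Phi(3-U_k)$ do not change $g$ on $X$. They keep many steps from piling up just outside $X$, where (3.1) gives no information. One cannot simply extend the function beforehand, since Lipschitz quasiconvex functions need not have Lipschitz quasiconvex extensions [6].

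**4.5.** Building a function from a sequence of convex level sets is an established device; see Kannai [9], Mas-Colell [10], and Bolte and Pauwels [3]. There the values attached to the level sets may be chosen freely. Here they are prescribed, and the degree must be controlled.

## 5. Properties of the Staircase

Fix a unit vector $v$ and write $Q_k=\partial_v^2F_k$.

**5.1 LEMMA.** *We have $|D_j-D_k|\leq\kappa|j-k|$ on $\mathbb R^d$, and $N\leq2R+1$. If $x\in X$ and $k=k(x)$, then*
$$D_j(x)=0\quad(j>k),\qquad D_j(x)>k-j\quad(j<k). \tag{5.1.1}$$

*Proof.* The first assertion follows from (3.2), and the first half of (5.1.1) from (3.1).

If $j<k$, then $D_j(x)>1$. Start at the point of $S_j$ nearest to $x$ and move a unit distance toward $x$. By (3.1) the resulting point is in $S_{j+1}$, so $D_{j+1}(x)\leq D_j(x)-1$. Together with $D_{k-1}(x)>1$, this proves (5.1.1).

In particular $k(x)\leq D_0(x)\leq2R$. If $N\geq1$, any $x\in X\setminus S_{N-1}$ has $k(x)\geq N-1$, which bounds $N$. ∎

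**5.2 LEMMA.** *Let $0\leq j,k\leq N$ and $x,y\in\mathbb R^d$.*

(i) *$Q_k\geq1/(5R^2)$ and $(\partial_vF_k)^2\leq2F_kQ_k$.*

(ii) *$F_j\leq(1+\kappa|j-k|)^4F_k$, and likewise with $Q$ in place of $F$.*

(iii) *$F_k(y)\leq C(1+|y-x|)^{2d+2}F_k(x)$, and likewise with $Q$ in place of $F$.*

(iv) *$F_k\geq D_k^2$ everywhere, $F_k<1/2$ on $S_k$, and $F_k(x)\leq3$ if $x\in X$ and $D_k(x)\leq1$.*

(v) *For some $c_1=c_1(d)>0$, $F_k$ extends holomorphically to the ball $B_y=\{z\in\mathbb C^d\mid|z-y|<c_1\}$, on which*
$$|F_k-F_k(y)|\leq\tfrac12F_k(y),\qquad|\partial_vF_k|^2\leq5F_k(y)Q_k(y),\qquad|\partial_v^2F_k|\leq2Q_k(y).$$

*Proof.* Each $D_j^2$ is convex and has a Lipschitz gradient. Thus $\partial_v^iF_k=\rho*\partial_v^ie_k$ for $i\leq2$, and $\partial_v^2e_k\geq1/(5R^2)$ almost everywhere. The function $\sqrt{e_k}$ is convex, being the Euclidean norm of a vector of nonnegative convex functions. Hence $(\partial_ve_k)^2\leq2e_k\partial_v^2e_k$ almost everywhere. The Cauchy–Schwarz inequality gives
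$$(\rho*|\partial_ve_k|)^2\leq2F_kQ_k, \tag{5.2.1}$$
and (i) follows.

Part (ii) holds because $D_i^2$ and $\partial_v^2D_i^2$ are nonnegative and
$$1+\kappa|i-k|\leq(1+\kappa|i-j|)(1+\kappa|j-k|).$$
Part (iii) follows from $\rho(y-h)\leq C(1+|y-x|)^{2d+2}\rho(x-h)$.

Jensen's inequality gives $F_k\geq e_k\geq D_k^2$. By Lemma 5.1, the terms of $e_k$ with $j\neq k$ sum to at most
$$\sum_{i\neq0}\frac{2(D_k^2+\kappa^2i^2)}{\kappa^4i^4}\leq\frac7{\kappa^2}(1+D_k^2).$$
Since $\kappa\geq10$, we get $F_k\leq1.07\,\rho*D_k^2+0.18$ on $X$. Now $\rho*D_k^2$ is at most $0.1$ where $D_k=0$, and at most $2.2$ where $D_k\leq1$. This proves (iv).

For real $h$ and complex $\zeta$ with $|\zeta|<c_1$, we have
$$\Bigl|\sum_i(h_i+\zeta_i)^2-|h|^2\Bigr|\leq\Bigl(\frac{c_1}{s_0}+\frac{c_1^2}{s_0^2}\Bigr)(s_0^2+|h|^2).$$
So for small $c_1$, $\rho$ extends holomorphically with $|\rho(h+\zeta)-\rho(h)|\leq\rho(h)/2$. Inserting this in the convolutions and using (5.2.1) proves (v). ∎

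**5.3 LEMMA.** *Let $x\in X$, $k=k(x)$ and $q=Q_k(x)$. Then $k\leq g(x)\leq k+3/2$, and*
$$\partial_v^2g(x)+\lambda^{12}(\partial_vg(x))^2\geq\lambda^{-7}q. \tag{5.3.1}$$

*Proof.* By (5.1.1) and Lemma 5.2(iv), $F_j(x)>(k-j)^2\geq1$ for $0\leq j<k$, and $F_j(x)<1/2$ for $j>k$. Also $U_j(x)\leq\sum_{i\geq1}i^{-10}<2$ for $j\leq k$. So near $x$ the sum defining $g$ telescopes to
$$g=k+\theta\alpha+s\,\Phi(\beta),\qquad\alpha=F_{k-1},\quad\beta=F_k,\quad s=1+\theta(\beta-\alpha).$$
Let primes on $g,\alpha,\beta$ denote $\partial_v$. At $x$, Lemma 5.2 gives
$$\beta\leq3,\quad\alpha\leq3\lambda,\quad\beta''=q,\quad q/\lambda\leq\alpha''\leq\lambda q,\quad\beta'^2\leq6q,\quad\alpha'^2\leq6\lambda^2q.$$
The bounds on $g(x)$ follow, and so does $1/2\leq s\leq2$.

With $\Phi$ and its derivatives evaluated at $\beta$, we have
$$g'=(s\Phi'+\theta\Phi)\beta'+\theta(1-\Phi)\alpha', \tag{5.3.2}$$
$$g''=s\Phi''\beta'^2+\Phi'\bigl[sq+2\theta\beta'(\beta'-\alpha')\bigr]+\theta\bigl[(1-\Phi)\alpha''+\Phi q\bigr].$$
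The first bracket is nonnegative, because $|2\theta\beta'(\beta'-\alpha')|\leq24\lambda^{-4}q\leq q/2$. Therefore
$$g''\geq s\Phi''\beta'^2+\lambda^{-6}q. \tag{5.3.3}$$
This proves (5.3.1) if $\Phi''\geq0$.

Otherwise $3/4<\beta<1$, and 4.2 gives $\Phi\geq1/2$ and $1-\Phi\leq\Phi'/4$. The coefficient of $\beta'$ in (5.3.2) is then at least $(\Phi'+\theta)/2$. Hence
$$|\beta'|\leq\frac2\theta|g'|+\frac\theta2|\alpha'|,\qquad\text{so}\qquad\beta'^2\leq8\lambda^{10}g'^2+3\lambda^{-8}q.$$
Since $m\leq\kappa$ and $\kappa\geq10$, we have $s|\Phi''|\leq32(m+3)^2\leq\lambda$. Thus (5.3.3) yields
$$g''\geq-8\lambda^{11}g'^2+(\lambda^{-6}-3\lambda^{-7})q,$$
which implies (5.3.1). ∎

The next lemma bounds high derivatives of $g$, anywhere in space, in terms of the same number $q$.

**5.4 LEMMA.** *There are $c_2\geq1$ and an integer $p\geq1$, depending only on $d$ and not on the choice of $m\geq1$, with the following property. Let $x\in X$, $q=Q_{k(x)}(x)$, $y\in\mathbb R^d$ and $H=1+|y-x|$. Then for every unit vector $w$,*
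$$|\partial_w^m\partial_v^ig(y)|\leq m!\,c_2^m(\kappa H)^pq^{i/2},\qquad i=0,1,2. \tag{5.4.1}$$

*Proof.* Put $k=k(x)$. The letter $Z$ stands for quantities of the form $(\kappa H)^C$, with $C$ independent of $m$. For $u$ holomorphic on $B_y$, let
$$\|u\|=\sup|u|+q^{-1/2}\sup|\partial_vu|+(2q)^{-1}\sup|\partial_v^2u|,$$
the suprema being taken over $B_y$. By Leibniz's rule this norm is submultiplicative. If $\Psi$ is holomorphic and $\Psi,\Psi',\Psi''$ are bounded by $\Gamma$ on $u(B_y)$, the chain rule gives
$$\|\Psi(u)\|\leq\Gamma(1+\|u\|)^2. \tag{5.4.2}$$
By Lemma 5.2(ii)–(v),
$$\|F_j\|\leq Z(1+|j-k|)^4,\qquad-1\leq j\leq N. \tag{5.4.3}$$

We first determine which terms of $g$ matter near $y$. If $j\leq k-H$, then (5.1.1) gives $D_i(y)>j-i+1$ for all $i\leq j$. Thus $F_j(y)>1$ and $U_j(y)<2$, so $T_j=1+\theta(F_j-F_{j-1})$ near $y$.

For $i\geq k$ we have $F_i(x)\leq3$, and hence $F_i(y)\leq Z$. So $U_j(y)\geq(j-k)/Z$ for $j>k$, and $T_j$ vanishes near $y$ once $j-k$ exceeds some $Z$.

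Let $j_0$ be the least nonnegative integer greater than $k-H$. We have shown that, near $y$,
$$g-j_0=\theta F_{j_0-1}+\sum_{j_0\leq j\leq\min(N,\,k+Z)}T_j. \tag{5.4.4}$$
All indices here are within $Z$ of $k$.

Consider one of these $T_j$. If $U_j(y)>5/2$, it vanishes near $y$ and we discard it. Otherwise $F_i(y)\geq1/2$ for all $0\leq i<j$. Moreover, if $k-i\geq2H$, then $F_i(y)\geq D_i(y)^2\geq(k-i)^2/4$. Together these give
$$F_i(y)^{-5}\leq Z(1+|i-k|)^{-10},\qquad0\leq i<j.$$
On $B_y$ we have $|F_i|\geq F_i(y)/2\geq1/4$. By (5.4.2) and (5.4.3),
$$\|F_i^{-5}\|\leq CF_i(y)^{-5}(1+\|F_i\|)^2\leq Z(1+|i-k|)^{-2}.$$
Summing, we get $\|U_j\|\leq Z$. We also have $|U_j|\leq32U_j(y)\leq80$ on $B_y$.

Let $\Phi_t$ be the Taylor polynomial of $\Phi$ at $t$ of degree $m+2$. By (4.2.1), $\Phi_t$ and its first two derivatives are bounded by $C^m$ on the complex disc of radius 83 about $t$. In $T_j$, make the replacements
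$$\Phi(F_j)\mapsto\Phi_{F_j(y)}(F_j),\qquad\Phi(3-U_j)\mapsto\Phi_{3-U_j(y)}(3-U_j).$$
They do not change any derivative of order at most $m+2$ at $y$. If $F_j(y)\geq1$, the first new factor is identically 1. If not, $|F_j-F_j(y)|\leq1/2$ on $B_y$. For the second factor, $|U_j-U_j(y)|\leq83$ on $B_y$. So by (5.4.2) the modified $T_j$ is holomorphic with norm at most $C^mZ$.

The right side of (5.4.4), modified in this way, has norm at most $C^mZ$. Cauchy's estimate in the direction $w$, applied to its $i$th derivative along $v$, gives (5.4.1). ∎

## 6. Upper Bounds

**6.1 LEMMA.** *The numbers $\tau,B,A,\kappa_0$ can be chosen, depending only on $d$, so that $m\leq\kappa$ and*
$$|\partial_v^i(P-g)(x)|\leq\lambda^{-10}q^{i/2},\qquad i=0,1,2, \tag{6.1.1}$$
*for all $x\in X$ and all unit vectors $v$, where $q=Q_{k(x)}(x)$.*

*Proof.* The Fourier transform of $\chi$ is the convolution of the indicator of $[-2M,2M]$ with a probability measure on $[-M,M]$. It therefore equals 1 near the origin. Also
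$$|\chi(z)|\leq M2^Me^{3M|\operatorname{Im}z|}(1+|\operatorname{Re}z|)^{-M},\qquad z\in\mathbb C. \tag{6.1.2}$$
Hence $\int W=1$ and the moments of $W$ of orders $1,\dots,m$ vanish. For $\tau\geq1$, the inequality $1+|h|\leq\prod(1+|h_i|)$ gives
$$\int|W(h)|\,|h|^m(1+|h|)^p\,dh\leq\tau^{-m}(2^{M+1}M)^d\leq(c_3/\tau)^m,$$
with $c_3=c_3(d)\geq1$. Take $\tau=2c_2c_3$.

Outside a compact set $g=N+1+\theta F_N$. So $g$ and its first two derivatives grow at most quadratically, and $\partial_v^iG=W*\partial_v^ig$ for $i\leq2$. Expand $\partial_v^ig$ about $x$ to order $m-1$, and bound the remainder by (5.4.1). This gives
$$|\partial_v^i(G-g)(x)|\leq2^{-m}\kappa^pq^{i/2}. \tag{6.1.3}$$

Since $N\leq2R+1$ and $F_j(y)\leq C(R+|y|)^2$, we have $|g(y)|\leq CR(R+|y|)^2$. By (6.1.2), $G$ is entire and $|G(z)|\leq e^{CmR}$ for $|z|\leq4R$. Cauchy's estimates on complex lines through the origin give $|G-P|\leq e^{CmR}2^{-BmR}$ for $|z|\leq2R$. Applying Cauchy's estimates once more and taking $B$ large, we get
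$$|\partial_v^i(G-P)(x)|\leq2e^{CmR}2^{-BmR}\leq\frac{2^{-m}}{5R^2}\leq2^{-m}q^{i/2}. \tag{6.1.4}$$
The last step uses Lemma 5.2(i).

Now choose $A$ so that $2^{1-m}\kappa^p\leq\lambda^{-10}$ for all $\kappa\geq10$. Then choose $\kappa_0$ so that $m\leq\kappa$ for $\kappa\geq\kappa_0$. Adding (6.1.3) and (6.1.4) proves the lemma. ∎

**6.2 LEMMA.** *There is $c_4=c_4(d)\geq2$ such that every $\kappa$-chain admits a polynomial $P$ of degree at most $c_4R\log\kappa$ that is strictly pseudoconvex on $X$ and satisfies $|P(x)-k(x)|\leq2$ there.*

*Proof.* Take $P$ from Construction 4.1. The degree bound holds because Step 0 increases $\log\kappa$ by at most a constant factor. The bound on $|P(x)-k(x)|$ follows from Lemmas 5.3 and 6.1.

By (6.1.1), $(\partial_vg)^2\leq2(\partial_vP)^2+2\lambda^{-20}q$. Hence (5.3.1) gives
$$\partial_v^2P+2\lambda^{12}(\partial_vP)^2\geq(\lambda^{-7}-2\lambda^{-8}-\lambda^{-10})q>0$$
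on $X$, for every unit $v$. We finish with the classical exponential transformation (see [1]). The inequality says that $\exp(2\lambda^{12}P)$ has a positive definite Hessian on $X$, so it is strictly convex there. Its gradient is a positive multiple of $\nabla P$. Thus $\nabla P(x)(y-x)\geq0$ and $y\neq x$ imply $P(y)>P(x)$. ∎

**6.3 THEOREM.** *Let $f$ be continuous and quasiconvex on a compact convex set $X\subset\mathbb R^d$ of diameter $\Delta>0$, and let $n\geq2$. Then*
$$E_n(f)\leq3\,\omega\Bigl(f,\frac{c_4\Delta\log n}{n}\Bigr). \tag{6.3.1}$$
*Suppose in addition that $f$ is $L$-Lipschitz and that, for some $\gamma>0$,*
$$\operatorname{dist}(x,\{y\in X\mid f(y)\leq t\})\leq\frac{f(x)-t}{\gamma}\qquad\bigl(x\in X,\ \min_Xf\leq t\leq f(x)\bigr). \tag{6.3.2}$$
*Then*
$$E_n(f)\leq\frac{3c_4L\Delta\log(2+L/\gamma)}{n}. \tag{6.3.3}$$

*Proof.* Take $\kappa=n$ for the first estimate and $\kappa=2+L/\gamma$ for the second. Put $\delta=c_4\Delta(\log\kappa)/n$, and let $\eta=\omega(f,\delta)$ or $\eta=L\delta$, respectively. We must show that $E_n(f)\leq3\eta$. A constant polynomial does this if $f$ is constant or $\delta\geq\Delta$. So assume that $\eta>0$ and $\delta<\Delta$.

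Normalize $\min_X f=0$, move a point of $X$ to the origin, and dilate $X$ by $1/\delta$. Its diameter becomes $R=n/(c_4\log\kappa)>1$. Let
$$S_k=\{x\in X\mid f(x)\leq k\eta\},$$
stopping when $S_k=X$. Condition (3.1) holds by the choice of $\eta$. Condition (3.2) holds in the first case because $R\leq n$, and in the second by (6.3.2).

If $k=k(x)$, then $D_k(x)\leq1$ gives $f(x)\leq(k+1)\eta$. If also $k\geq1$, then $x\notin S_{k-1}$ gives $f(x)>(k-1)\eta$. Thus $|f(x)-\eta k(x)|\leq\eta$ on $X$. The polynomial of Lemma 6.2 has degree at most $n$, and $|f-\eta P|\leq3\eta$. ∎

It remains to connect (6.3.2) with the stopping test. For $t=\min_Xf$, condition (6.3.2) is the weak sharp minimum property of Burke and Ferris [5]. The following argument is the standard passage from a slope bound to an error bound; compare [2].

**6.4 LEMMA.** *If $X$ is a polytope, $\gamma>0$ and $f\in\mathscr F_\gamma$, then (6.3.2) holds.*

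*Proof.* Fix $x$, $t$ and $0<\gamma'<\gamma$. Let $z$ minimize $\max(f(y),t)+\gamma'|y-x|$ over $y\in X$. Comparison with $y=x$ gives $\gamma'|z-x|\leq f(x)-t$.

Suppose that $f(z)>t$, and let $s=y_0(z)$, so that $|s|\geq\gamma$. As in [15, Lemma 6.3], the least norm property gives $a_is\geq0$ for the active constraints and $\nabla f_j(z)s\geq|s|^2$ for the active maximands. Hence $-s$ is a feasible direction. Along it, the minimized function has derivative at most $-|s|^2+\gamma'|s|<0$, a contradiction.

So $f(z)\leq t$. Letting $\gamma'\uparrow\gamma$ completes the proof. ∎

## 7. Lower Bounds and the Exact Order

Consider $\max(u,\min(v,0))$ in the plane. For $u>0$ its level curves are long vertical segments. Convexity of the sublevel sets forces an approximant to vary with $v$, over short distances there, by much less than the error. Just to the left of the origin, however, the approximant must vary with $v$ by more than the error. A polynomial cannot make this transition quickly.

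We use three classical facts.

(a) A trigonometric polynomial $T$ of degree at most $n$ satisfies $\|T'\|_\infty\leq\frac n2\|T(\cdot+\pi/n)-T\|_\infty$ (Stechkin [16]).

(b) An algebraic polynomial of degree at most $n$ that is bounded by 1 on $[-1,1]$ is bounded at $w\in\mathbb C$ by $(|w|+\sqrt{1+|w|^2})^n\leq e^{n|w|}$ (Bernstein's lemma; see [13]).

(c) There is an absolute constant $\vartheta\in(0,1)$ such that every polynomial $h$ satisfies
$$|h(-4)|\leq\Bigl(\max_{[5,6]}|h|\Bigr)^{\vartheta}\Bigl(\max_{|z|\leq10}|h|\Bigr)^{1-\vartheta}.$$
This is the two-constants theorem [13] for the disc $|z|<10$ slit along $[5,6]$.

**7.1 LEMMA.** *Let $0<\delta\leq a/20$ and $0<\ell<b$. Let $\varphi$ be continuous and nondecreasing on $[-b,b]$, with*
$$\varphi(-\ell)\leq-4\delta,\qquad\varphi(0)=0,\qquad\varphi(b)\leq\delta.$$
*Suppose that a polynomial $P(u,v)$ of degree at most $n$, where $n\geq1$, is quasiconvex on $[-a,a]\times[-b,b]$ and satisfies $|P(u,v)-\max(u,\varphi(v))|\leq\delta$ there. Then, with an absolute constant $c_5\geq1$,*
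$$\log(b/\ell)\leq c_5(1+n\delta/a). \tag{7.1.1}$$

*Proof.* Decreasing $\ell$ only strengthens the conclusion, so assume that $\varphi(-\ell)=-4\delta$. Put $\sigma=n\delta/a$ and $\mu=\ell/b$.

For fixed $v$, the increments of $P(a\cos t,v)$ over a step $\pi/n$ are at most $\pi a/n+2\delta$ in absolute value. By (a),
$$|\partial P/\partial u|\leq2(1+\sigma)\qquad(|u|\leq a/2,\ |v|\leq b). \tag{7.1.2}$$

Let $5\delta\leq u\leq6\delta$. Then $P(u,\cdot)\geq4\delta$, whereas $P(0,\cdot)\leq2\delta$. The point $((1-\mu)u,-\ell)$ lies on the segment from $(u,0)$ to $(0,-b)$. The point $((1-\mu)u,0)$ lies on the segment from $(u,-\ell)$ to $(0,b-\ell)$. Quasiconvexity therefore gives
$$P((1-\mu)u,-\ell)\leq P(u,0),\qquad P((1-\mu)u,0)\leq P(u,-\ell).$$
By (7.1.2), the polynomial
$$h(z)=\delta^{-1}\bigl(P(\delta z,0)-P(\delta z,-\ell)\bigr)$$
then satisfies $|h|\leq12(1+\sigma)\mu$ on $[5,6]$.

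The approximation hypothesis gives $h(-4)\geq2$, and $|h|\leq6$ on $[-a/\delta,a/\delta]$. By (b), $|h(z)|\leq6e^{10\sigma}$ for $|z|\leq10$. Now (c) yields
$$2\leq\bigl(12(1+\sigma)\mu\bigr)^{\vartheta}\bigl(6e^{10\sigma}\bigr)^{1-\vartheta}\leq12e^{10\sigma}\mu^{\vartheta}.$$
Taking logarithms proves (7.1.1). ∎

The lemma assumes only quasiconvexity of $P$. So all the lower bounds below remain true if (2.1) is taken over quasiconvex polynomials.

**7.2 COROLLARY.** *Let $d\geq2$, $X=[-1,1]^d$ and $f(x)=\max(x_1,\min(x_2,0))$. Then $E_n(f)$ has exact order $(\log n)/n$ as $n\to\infty$.*

*Proof.* The upper bound is (6.3.1). For the lower bound, restrict to the $(x_1,x_2)$-plane and take $a=b=1$, $\delta=(\log n)/(4c_5n)$ and $\ell=4\delta$. For large $n$, (7.1.1) is false, so $E_n(f)\geq\delta$. ∎

**7.3 THEOREM.** *Let $X\subset\mathbb R^d$, $d\geq2$, be a polytope with nonempty interior. There are positive constants $c_X$, $C_X$ and $\nu_X$ such that, whenever $\gamma\geq0$ and $\nu=\min(n,1/\gamma)\geq\nu_X$,*
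$$c_X\frac{\log\nu}{n}\leq\sup_{f\in\mathscr F_\gamma}E_n(f)\leq C_X\frac{\log\nu}{n}. \tag{7.3.1}$$
*For the lower bound it suffices to use $2d$ maximands of class $C^\infty$, all but one of them affine.*

*Proof.* Members of $\mathscr F_\gamma$ are quasiconvex and 1-Lipschitz. The upper bound follows from (6.3.1) if $\nu=n$, and from (6.3.3) and Lemma 6.4 if $\nu=1/\gamma$.

For the lower bound, translate $X$ so that it contains $[-3a,3a]^d$ for some $a>0$. Put
$$\delta=\frac{a\log\nu}{4c_5n},\qquad\gamma'=\frac{\sqrt d}{\nu},\qquad\ell=4\delta,\qquad b=\min\Bigl(a,\frac{\delta}{2\gamma'}\Bigr).$$
Since $n\geq\nu$, for large $\nu_X$ we have $\gamma'\leq1$, $\delta\leq a/20$ and
$$b/\ell\geq\min\Bigl(\frac{c_5\nu}{\log\nu},\frac{\nu}{8\sqrt d}\Bigr)\geq\sqrt\nu. \tag{7.3.2}$$

Choose $\varphi\in C^\infty(\mathbb R)$ with $\gamma'\leq\varphi'\leq1$, with $\varphi(v)=v$ for $v\leq0$, and with $\varphi'(v)=\gamma'$ for $v\geq\delta/2$. Then $\varphi(b)\leq\delta$. Let $\psi(t)=2a+\varphi(t-2a)$, and define
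$$f(x)=\max\{\psi(x_2),\ -x_2,\ \pm x_i\ (i\neq2)\}.$$
The maximands have gradients of length at most 1. They are pseudoconvex, since $\psi'>0$.

We verify (2.3). For $t\geq0$ we have $\gamma't\leq\psi(t)\leq t$. Hence $f(0)=0$ and $f(x)\geq\gamma'|x|_\infty$. Let $x\in X$, $x\neq0$.

An active linear maximand satisfies $\nabla f_j(x)x=f(x)\geq\gamma'|x|_\infty$. If $\psi(x_2)$ is active, then $x_2>0$ and $x_2\geq\psi(x_2)\geq|x_i|$ for $i\neq2$. So $x_2=|x|_\infty$, and again $\psi'(x_2)x_2\geq\gamma'|x|_\infty$. An active constraint satisfies $a_ix=b_i\geq0$, because $0\in X$. Therefore
$$y_0(x)\,x\geq\gamma'|x|_\infty\geq|x|/\nu\geq\gamma|x|,$$
and $f\in\mathscr F_\gamma$.

For $|u|\leq a$ and $|v|\leq b$, the point $(2a+u,2a+v,0,\dots,0)$ lies in $X$, and $f$ takes the value $2a+\max(u,\varphi(v))$ there. If $E_n(f)<\delta$, then Lemma 7.1 and (7.3.2) give
$$\tfrac12\log\nu\leq c_5+\tfrac14\log\nu.$$
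This is false for large $\nu_X$. Hence $E_n(f)\geq\delta$, which proves (7.3.1). ∎

The objective just constructed depends on $n$. A single objective with smooth maximands can come arbitrarily close to the order $(\log n)/n$ along a subsequence.

**7.4 THEOREM.** *Let $d\geq2$ and $X=[-1,1]^d$, and let $\varepsilon_n>0$ tend to $0$. There is a pseudoconvex $\psi\in C^\infty(\mathbb R)$ such that $f(x)=\max(x_1,\psi(x_2))$ satisfies*
$$E_n(f)\geq\varepsilon_n\frac{\log n}{n}$$
*for infinitely many $n$. In particular, $nE_n(f)$ can be unbounded.*

*Proof.* Fix a nonnegative $\zeta\in C^\infty(\mathbb R)$ supported in $[-1,0]$, with integral 1. For $k\geq3$ and integers $n_k$ to be chosen, put
$$t_k=2^{-k},\qquad\ell_k=n_k^{-1/k},\qquad\delta_k=\frac{\log n_k}{8c_5kn_k},\qquad\zeta_k(t)=\frac{4\delta_k}{\ell_k}\,\zeta\Bigl(\frac{t-t_k}{\ell_k}\Bigr).$$
For fixed $k$, the derivatives of $\zeta_k$ of orders $0,\dots,k-2$ are $O(n_k^{-1/k}\log n_k)$. Choose $n_k$ increasing so fast that these derivatives are bounded by $2^{-k}$, and that
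$$\delta_k\leq\frac1{40},\qquad\frac{t_k}{4\ell_k}\geq n_k^{1/(2k)},\qquad\log n_k>4c_5k,\qquad\varepsilon_{n_k}\leq\frac1{8c_5k}. \tag{7.4.1}$$

Next choose $\zeta_0\in C^\infty(\mathbb R)$, zero for $t\leq0$ and positive for $t>0$, with $\int_0^{2t_k}\zeta_0\leq\delta_k$ for every $k\geq3$. To obtain it, sum over $j$ sufficiently small multiples of nonnegative smooth functions that are positive exactly on $(t_j,\infty)$. Each summand affects only finitely many of the integrals. Set
$$\psi(t)=\int_0^t\Bigl(\zeta_0+\sum_{k\geq3}\zeta_k\Bigr).$$
This function is $C^\infty$. It takes its minimum value $0$ on $t\leq0$ and has a positive derivative on $t>0$, so it is pseudoconvex.

Let $\varphi(v)=\psi(t_k+v)-\psi(t_k)$. Then $\varphi(-\ell_k)\leq-4\delta_k$. All $\zeta_j$ with $j\geq3$ vanish on $[t_k,5t_k/4]$, so $\varphi(t_k/4)\leq\delta_k$. For large $k$, the points
$$(\psi(t_k)+u,\ t_k+v,\ 0,\dots,0),\qquad|u|\leq1/2,\quad|v|\leq t_k/4,$$
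lie in $X$, and at them $f=\psi(t_k)+\max(u,\varphi(v))$.

If $E_{n_k}(f)<\delta_k$, Lemma 7.1 with $a=1/2$ and $b=t_k/4$ gives
$$\frac{\log n_k}{2k}\leq c_5+\frac{\log n_k}{4k},$$
contrary to (7.4.1). Hence $E_{n_k}(f)\geq\delta_k\geq\varepsilon_{n_k}(\log n_k)/n_k$. For the last assertion, take $\varepsilon_n=(\log(n+1))^{-1/2}$. ∎
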